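# Two-monotonicity, precision and the RIP

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the running intersection property, pairwise compatible coherent marginals have a coherent joint, whatever they say about the variables that occur in only one of them. We ask when the same holds for 2-monotone lower probabilities on finite spaces. Fix the models of the shared variables, and let the remaining variables of each marginal have at least four joint values. We prove that every 2-monotone choice of the marginals has a 2-monotone joint if and only if the shared models are precise. In general, some 2-monotone joint matches each marginal up to four times the imprecision of its shared variables. For two marginals whose overlap is a given belief function, this is the worst-case error up to an absolute constant.

## 1 Introduction

Given uncertainty models on overlapping sets of variables, the *marginal problem* asks for a joint model that has all of them as marginals. For probability measures, agreement on the overlaps is enough when the sets satisfy the *running intersection property* (RIP) [1,2]. Studený [3] obtained the same conclusion for several other calculi, including belief functions. Miranda and Zaffalon [4,5] proved it for coherent lower previsions and sets of desirable gambles, and it has since been extended to finitely represented sets of desirable gamble sets [6]. Miranda and Zaffalon also showed that the variables occurring in a single assessment can be discarded when checking consistency [4, Proposition 2].

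Between belief functions and coherent models lie the *2-monotone* lower probabilities, whose lower expectations are Choquet integrals [7]. Chrisman [8] studied their propagation on a graph when a suitably factorising joint is given. Destercke [9] showed that the usual independent products do not preserve 2-monotonicity. Nevertheless, by a theorem of Bérczi et al. [10], 2-monotone marginals on *disjoint* sets of variables always have a 2-monotone joint.

This suggests a question about the two results of Miranda and Zaffalon. *What must be known about the shared variables to guarantee a 2-monotone joint, regardless of what the marginals say about the other variables?* We show that under RIP the shared variables must be modelled precisely, and that nothing more is needed. Any imprecision, however small and of whatever form, can be turned into an obstruction by two unshared variables with two and four values. We also bound the size of the obstruction in terms of the imprecision.

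The question resembles that of *sticky* matroids and polymatroids [11,12], those over which any two extensions can be amalgamated. There the two ground sets are united, whereas here they are multiplied over the overlap. We are not aware of an earlier answer for the latter problem.

Section 2 fixes the notation and states the results we rely on. Section 3 constructs joints when the overlaps are precise or nearly so. Section 4 treats imprecise overlaps and contains the two main theorems. Section 5 lists what remains open.

## 2 Preliminary concepts

### 2.1 Two-monotone lower probabilities and polymatroids

All spaces are finite and non-empty. A *polymatroid* on $\Omega$ is an increasing real function $h$ on the subsets of $\Omega$ that satisfies $h(\emptyset)=0$ and is submodular: $h(A)+h(B)\ge h(A\cup B)+h(A\cap B)$. It is *normalised* if $h(\Omega)=1$.

A lower probability $\underline P$ is *2-monotone* when its conjugate $\overline P(A):=1-\underline P(\Omega\setminus A)$ is a normalised polymatroid. It is a *belief function* when $\overline P(A)=\sum_{F\cap A\ne\emptyset}\lambda(F)$ for a probability mass function $\lambda$ on the non-empty subsets of $\Omega$. We compare set functions in the supremum norm $\|\cdot\|$. Conjugation preserves distances and commutes with marginalisation, so our proofs will work with $\overline P$.

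Non-negative combinations of polymatroids are polymatroids. So is the *image* $h(f^{-1}(\cdot))$ of $h$ under a map $f$ defined on $\Omega$; marginals are images under projections. So, finally, is $h(f(\cdot))$ for a map $f$ into $\Omega$. If this $f$ is onto, we call $h(f(\cdot))$ the *vacuous extension* of $h$ along $f$; its image under $f$ is $h$.

For arbitrary subsets of $\Omega$, let

$$h(A\mid C):=h(A\cup C)-h(C),\qquad I(A;B\mid C):=h(A\mid C)-h(A\mid B\cup C).$$

We omit $C$ when it is empty, and we drop the braces around small sets. The function $h(\cdot\mid C)$ is a polymatroid, and $h(A\mid C)$ decreases with $C$. The quantity $I(A;B\mid C)$ is non-negative, symmetric in $A,B$, and increasing in each of them. Expanding the definitions gives the *chain rule*

$$I(A;B\cup B'\mid C)=I(A;B\mid C)+I(A;B'\mid B\cup C)$$

and the identity

$$
\begin{aligned}
&I(A\cup A'\cup C;D)+I(C;D)-I(A\cup C;D)-I(A'\cup C;D)\\
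&\qquad=I(A;A'\mid C\cup D)-I(A;A'\mid C).
\end{aligned}\tag{1}
$$

The *imprecision* of a 2-monotone $\underline P$ is

$$\eta(\underline P):=\max_E\,[\overline P(E)-\underline P(E)]=\max_E\, I(E;\Omega\setminus E),$$

where $I$ is computed from $\overline P$. We call $\underline P$ *precise* when $\eta(\underline P)=0$, that is, when it is a probability measure.

**Lemma 1.** *Let $\underline P$ be 2-monotone on a space $\Omega$ with $m$ elements.*

*(a) The events $E$ with $\underline P(E)=\overline P(E)$ form an algebra. For such $E$ and every $C$, $\overline P(C)=\overline P(C\cap E)+\overline P(C\setminus E)$.*

*(b) If $m\geq2$, there are $u\ne v$ in $\Omega$ and $A\subseteq\Omega\setminus\{u,v\}$ such that $I(u;v\mid A)\ge4\eta(\underline P)/m^2$.*

*Proof.* (a) The function $E\mapsto I(E;\Omega\setminus E)$ is non-negative, submodular and invariant under complementation, so its zeros form an algebra. Moreover, $I(C\cap E;C\setminus E)\le I(E;\Omega\setminus E)$.

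(b) The chain rule writes $I(E;\Omega\setminus E)$ as a sum of $|E|(m-|E|)\le m^2/4$ terms of the form $I(u;v\mid A)$. □

### 2.2 Shared variables, private variables and RIP

Consider spaces $\mathcal X_1,\dots,\mathcal X_n$ and let $\mathcal X_S:=\times_{j\in S}\mathcal X_j$, the empty product being a singleton. Write $\mathcal X^n:=\mathcal X_{\{1,\dots,n\}}$. Let $S_1,\dots,S_r$ cover $\{1,\dots,n\}$. They satisfy RIP when, for every $i\geq2$, the set $S_i\cap\bigcup_{j<i}S_j$ is included in some $S_j$ with $j<i$. In that case there is a *join tree* [2]: a tree on $\{1,\dots,r\}$ such that $S_i\cap S_j\subseteq S_l$ whenever $l$ lies on the path from $i$ to $j$.

The *shared* variables of $S_i$ are those in

$$S_i^*:=S_i\cap\bigcup_{j\ne i}S_j,$$

and the others are *private*. We call $\mathcal X_{S_i\setminus S_i^*}$ the *private space* of $i$, and let $S^*:=\bigcup_iS_i^*$.

Lower probabilities $\underline P_i$ on $\mathcal X_{S_i}$ are *pairwise compatible* when $\underline P_i$ and $\underline P_j$ have the same marginal on $\mathcal X_{S_i\cap S_j}$ for all $i\ne j$. We call this marginal their *overlap*. It depends only on the marginals $\underline P_i^*$ of the $\underline P_i$ on $\mathcal X_{S_i^*}$. A *joint* is a lower probability on $\mathcal X^n$ with marginals $\underline P_1,\dots,\underline P_r$.

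We use two known results.

**(K1)** Under RIP, pairwise compatible coherent lower previsions are the marginals of a coherent lower prevision [4, Corollary 1]. This applies to the Choquet integrals of pairwise compatible 2-monotone $\underline P_i$. In particular, some probability measure on $\mathcal X^n$ has marginals that dominate $\underline P_1,\dots,\underline P_r$.

**(K2)** Any two normalised polymatroids on $\Omega_1$ and $\Omega_2$ are the marginals of a normalised polymatroid on $\Omega_1\times\Omega_2$ [10, Theorem 3.3]. By induction, the same holds for any finite number of factors.

## 3 Precise and almost precise overlaps

By Lemma 1(a), a 2-monotone model with a precise marginal is a mixture of 2-monotone conditional models. We first show that this fact is stable, with a constant that does not depend on the spaces. The proof averages over a uniformly random subset, a device familiar from submodular maximisation [13].

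For $C\subseteq\mathcal Y\times\mathcal X$ and $E\subseteq\mathcal Y$, we write $C_E:=C\cap(E\times\mathcal X)$. When convenient, we regard the slice $C_y$ as a subset of $\mathcal X$.

**Lemma 2.** *Let $\underline P$ be 2-monotone on $\mathcal Y\times\mathcal X$. Let $\eta$ be the imprecision of its marginal on $\mathcal Y$, and $\mu$ a probability measure that dominates this marginal. Then there are normalised polymatroids $h_y$ on $\mathcal X$ such that*

$$\Big|\overline P(C)-\sum_{y\in\mathcal Y}\mu(y)h_y(C_y)\Big|\le4\eta\quad\text{for every }C.$$

*Proof.* Put $h:=\overline P$, and identify subsets of $\mathcal Y$ with their cylinders. Let $\Theta$ be a uniformly random subset of $\mathcal Y$, and $\Theta':=\mathcal Y\setminus\Theta$. Define

$$g_y(C_y):=\mathbb E\,h(C_y\mid\Theta\setminus\{y\}),\qquad g(C):=\sum_yg_y(C_y).$$

Each $g_y$ is a polymatroid. Since $\Theta\setminus\{y\}$ is independent of the event $y\in\Theta$,

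$$g(C)=2\,\mathbb E\sum_{y\in\Theta}h(C_y\mid\Theta\setminus\{y\})=2\,\mathbb E\sum_{y\in\Theta'}h(C_y\mid\Theta).$$

The first sum is at most $h(C_\Theta)$: add the slices of $C_\Theta$ one at a time, and use that $h(C_y\mid\cdot)$ is decreasing. By subadditivity, the second sum is at least

$$h(C_{\Theta'}\mid\Theta)=h(C_{\Theta'})-I(C_{\Theta'};\Theta)\ge h(C_{\Theta'})-\eta.$$

Furthermore,

$$2\,\mathbb E\,h(C_\Theta)=2\,\mathbb E\,h(C_{\Theta'})=h(C)+\mathbb E\,I(C_\Theta;C_{\Theta'}),$$

and the last term lies in $[0,\eta]$. Hence

$$h(C)-2\eta\le g(C)\le h(C)+\eta.\tag{2}$$

Let $w$ be the measure on $\mathcal Y$ given by $w(y):=g_y(\mathcal X)$. For $E\subseteq\mathcal Y$ we have $\mu(E)\le h(E)\le\mu(E)+\eta$, so Eq. (2) gives $|w(E)-\mu(E)|\le2\eta$.

Take $h_y:=g_y/w(y)$ if $w(y)>0$, and any normalised polymatroid otherwise. Then

$$\sum_y\mu(y)h_y(C_y)-g(C)=\sum_y(\mu(y)-w(y))\,h_y(C_y).$$

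Since $0\le h_y\le1$, this lies in $[-2\eta,2\eta]$. Together with Eq. (2), this proves the claim. □

The next result does not require RIP.

**Proposition 1.** *Let $\underline P_i$ be 2-monotone on $\mathcal X_{S_i}$ for $i=1,\dots,r$. Assume that some probability measure $Q$ on $\mathcal X_{S^*}$ has marginals that dominate $\underline P_1^*,\dots,\underline P_r^*$. Then there is a 2-monotone $\underline P$ on $\mathcal X^n$ whose marginal on $\mathcal X_{S_i}$ is within distance $4\eta(\underline P_i^*)$ of $\underline P_i$, for every $i$.*

*Proof.* Apply Lemma 2 to $\underline P_i$, with $\mathcal Y=\mathcal X_{S_i^*}$ and with $\mu$ the corresponding marginal $\mu_i$ of $Q$. This yields normalised polymatroids $h_{i,y}$ on the private space of $i$.

For $s\in\mathcal X_{S^*}$, let $s_i$ be its projection on $\mathcal X_{S_i^*}$. The sets of private variables are disjoint. So by (K2) there is a normalised polymatroid $h_s$ on the product of the private spaces with marginals $h_{1,s_1},\dots,h_{r,s_r}$. Then

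$$\overline P(C):=\sum_{s\in\mathcal X_{S^*}}Q(s)\,h_s(C_s)$$

is a normalised polymatroid on $\mathcal X^n$. Its marginal on $\mathcal X_{S_i}$ is $C\mapsto\sum_y\mu_i(y)h_{i,y}(C_y)$, to which the bound of Lemma 2 applies. □

By (K1), the assumption on $Q$ holds automatically under RIP and pairwise compatibility:

**Corollary 1.** *If $S_1,\dots,S_r$ satisfy RIP and $\underline P_1,\dots,\underline P_r$ are 2-monotone and pairwise compatible, then some 2-monotone lower probability on $\mathcal X^n$ matches each $\underline P_i$ up to $4\eta(\underline P_i^*)$.*

Note that the errors do not accumulate along the join tree.

## 4 Imprecise overlaps

We now show that some error is unavoidable as soon as there is imprecision. The obstruction comes from matroid theory. Las Vergnas [14] proved that the Vámos matroid has no tensor product with the uniform matroid of rank two on three elements. This was later explained through Ingleton's inequality [10, Theorem 3.16] and through common information [15].

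We borrow from these works the choice of the two polymatroids and the auxiliary set $M$ below. Step 3 of the next proof is the usual derivation of Ingleton's inequality from common information [16]. What we need in addition is an inequality that involves only the marginals of a joint, and a way to realise a violation of it over an arbitrary imprecise overlap.

Let $\mathcal Z:=\{a,b,c,d\}$ and consider the space $\{u,v\}\times\{1,2\}\times\mathcal Z$. Let $U$ and $V$ be the sets of points with first coordinate $u$ and $v$, respectively. A subscript restricts the second coordinate and a superscript restricts the third. For instance,

$$U_1^B=\{u\}\times\{1\}\times B,\qquad V^{ab}=\{v\}\times\{1,2\}\times\{a,b\}.$$

**Lemma 3.** *Let $h$ be a polymatroid on this space, and put $\kappa(B):=I(U^B;V^B)$. Assume that each of the quantities*

$$I(U_1;U_2),\quad I(U_1;U_2\mid V),\quad I(V_1;V_2),\quad I(V_1;V_2\mid U),\quad I(U_i;V_j)\tag{3}$$

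*and*

$$
\begin{gathered}
I(U^B;V\mid V^B),\quad I(V^B;U\mid U^B),\\
I(V^a;V^b\mid V^c),\quad I(V^a;V^b\mid V^d),\quad I(V^c;V^d)
\end{gathered}\tag{4}
$$

*is at most $\varepsilon$, for all $i,j\in\{1,2\}$ and $B\subseteq\mathcal Z$. Then $\kappa(a)+\kappa(b)-\kappa(ab)\le59\varepsilon$.*

*Proof.* Exchanging the labels $1$ and $2$ inside $U$, or inside $V$, permutes the quantities (3). It leaves those in (4) and $\kappa$ unchanged. All of them are linear in $h$, so by averaging we may assume that $h$ is invariant under both exchanges.

*Step 1.* Apply Eq. (1) to $V_1^B,V_2^B$ with $C=\emptyset$ and $D=U$. By invariance,

$$\kappa(B)\le I(V^B;U)\le2I(V_1^B;U)+\varepsilon.$$

The chain rule and (4) give $I(V_1^B;U)\le I(V_1^B;U^B)+\varepsilon$. Therefore

$$I(U^B;V_1^B)\ge\tfrac12\kappa(B)-\tfrac32\varepsilon.\tag{5}$$

*Step 2.* Apply Eq. (1) to $U_1^B,U_2^B$ with $C=\emptyset$ and $D=V$, and then use (4):

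$$2I(U_1^B;V)\le I(U^B;V)+\varepsilon\le\kappa(B)+2\varepsilon.$$

Let $W:=U^B\cup U_2=U_1^B\cup U_2$. By Eq. (1) and (3),

$$I(W;V)\le I(U_1^B;V)+I(U_2;V)+\varepsilon.$$

On the other hand,

$$I(W;V_2\mid V_1)\ge I(U_2;V_2\mid V_1)=I(U_2;V)-I(U_2;V_1)\ge I(U_2;V)-\varepsilon.$$

Since $I(W;V_1)=I(W;V)-I(W;V_2\mid V_1)$, we obtain the following bound for $i=2$, and by invariance also for $i=1$:

$$I(U^B\cup U_i;V_1)\le\tfrac12\kappa(B)+3\varepsilon.\tag{6}$$

Subtracting Eq. (5) and using the chain rule,

$$I(U^B\cup U_i;V_1\mid V_1^B)\le\tfrac92\varepsilon.\tag{7}$$

*Step 3.* Let $M:=U_1^a\cup U_2^b$ and

$$\varphi(B):=I(M;V_1\mid V_1^B)=I(M;V_1)-I(M;V_1^B).$$

This function is non-negative and decreasing. As $M\subseteq U^a\cup U_2$ and $M\subseteq U^b\cup U_1$, Eq. (7) gives $\varphi(a),\varphi(b)\le\frac92\varepsilon$.

Now apply Eq. (1) to $V_1^B,V_1^{B'}$ with $C=V_1^E$ and $D=M$. Since $\varphi$ is non-negative and decreasing, we get

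$$\varphi(E)\le\varphi(B)+\varphi(B')+I(V_1^B;V_1^{B'}\mid V_1^E).\tag{8}$$

For every $F\subseteq\mathcal Z$, invariance gives $2h(V_1^F)-h(V^F)=I(V_1^F;V_2^F)\in[0,\varepsilon]$. Hence

$$2I(V_1^B;V_1^{B'}\mid V_1^E)\le I(V^B;V^{B'}\mid V^E)+2\varepsilon.$$

By (4), the last term of Eq. (8) is thus at most $\frac32\varepsilon$ when $(B,B',E)$ is $(a,b,c)$, $(a,b,d)$ or $(c,d,\emptyset)$. The first two choices give $\varphi(c),\varphi(d)\le\frac{21}2\varepsilon$, and the third then gives

$$I(M;V_1)=\varphi(\emptyset)\le\tfrac{45}2\varepsilon.\tag{9}$$

*Step 4.* Apply Eq. (1) to $U_2^a,U_1^b$ with $C=M$ and $D=V_1$. We have

$$U_2^a\cup M\supseteq U^a,\qquad U_1^b\cup M\supseteq U^b,\qquad U_2^a\cup U_1^b\cup M=U^{ab}.$$

By the chain rule, $I(U_2^a;U_1^b\mid M)\le I(U_2;U_1)\le\varepsilon$. Using Eqs. (5) and (6),

$$
\begin{aligned}
I(M;V_1)&\ge I(U^a;V_1)+I(U^b;V_1)-I(U^{ab};V_1)-\varepsilon\\
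&\ge\tfrac12[\kappa(a)+\kappa(b)-\kappa(ab)]-7\varepsilon.
\end{aligned}
$$

Comparing with Eq. (9) completes the proof. □

The quantities (3) depend only on the marginal of $h$ on $\{u,v\}\times\{1,2\}$. Those in (4), and $\kappa$, depend only on its marginal on $\{u,v\}\times\mathcal Z$. So Lemma 3 is a necessary condition for two marginals to have a 2-monotone joint.

We next build marginals with a prescribed overlap that violate it. Let $T$ be a polymatroid on $\mathcal Y$, not necessarily normalised, and fix $u\ne v$ in $\mathcal Y$. Let $K$ be a normalised polymatroid on $\{u,v\}\times\mathcal L$ such that $K(\{u\}\times\mathcal L)=K(\{v\}\times\mathcal L)=1$.

For $C\subseteq\mathcal Y\times\mathcal L$, let $B:=\{y\notin\{u,v\}:C_y\ne\emptyset\}$ and $D:=C_u\cup C_v\subseteq\{u,v\}\times\mathcal L$. Define

$$T[K](C):=T(B)+\alpha_BK(C_u)+\beta_BK(C_v)+\gamma_BK(D),\tag{10}$$

where the coefficients are computed from $T$:

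$$\alpha_B:=T(u\mid B\cup\{v\}),\qquad\beta_B:=T(v\mid B\cup\{u\}),\qquad\gamma_B:=I(u;v\mid B).$$

**Lemma 4.** *$T[K]$ is a polymatroid on $\mathcal Y\times\mathcal L$ with marginal $T$ on $\mathcal Y$, and it depends linearly on $T$.*

*Proof.* Linearity is clear. The pair $(B,D)$ is the image of $C$ under a map into $(\mathcal Y\setminus\{u,v\})\cup(\{u,v\}\times\mathcal L)$. It therefore suffices to show that Eq. (10) defines a polymatroid on the latter set.

For fixed $B$, the expression is increasing and submodular in $D$, because its coefficients are non-negative.

For fixed $D$, it can be rewritten as $\sum_{J\subseteq\{u,v\}}p_J\,T(B\cup J)$, with

$$
\begin{aligned}
p_\emptyset&=1-K(D),&p_u&=K(D)-K(C_v),\\
p_v&=K(D)-K(C_u),&p_{uv}&=K(C_u)+K(C_v)-K(D).
\end{aligned}
$$

These weights are non-negative, so the expression is increasing and submodular in $B$.

It remains to check that the gain from adding a point $e$ to $D$ decreases with $B$. By symmetry, take $e\in\{u\}\times\mathcal L$. Since $\alpha_B+\gamma_B=T(u\mid B)$, the gain equals

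$$T(u\mid B)\,K(e\mid D)+T(u\mid B\cup\{v\})\,[K(e\mid C_u)-K(e\mid D)].$$

The two factors involving $T$ decrease with $B$, and the other two are non-negative. This proves submodularity.

Finally, if $C=E\times\mathcal L$, then $p_J=1$ for $J=E\cap\{u,v\}$ and the other weights vanish. Hence $T[K](C)=T(E)$. □

We use two choices of $K$. The first is

$$G(C):=\min\{|C|/2,\,1\}\quad\text{on }\{u,v\}\times\{1,2\}.$$

For the second, let $R$ be the normalised Vámos polymatroid on $\mathcal Z$. It equals $\frac12$ on singletons, $\frac34$ on the pairs other than $\{c,d\}$, and $1$ on $\{c,d\}$ and on all sets with at least three elements. It satisfies

$$I(a;b\mid c)=I(a;b\mid d)=I(c;d)=0,\qquad R(a)+R(b)-R(ab)=\tfrac14.\tag{11}$$

Let $H(C):=R(\pi(C))$ on $\{u,v\}\times\mathcal Z$, where $\pi$ is the projection on $\mathcal Z$.

**Proposition 2.** *Let $T$ be a normalised polymatroid on $\mathcal Y$, let $u\ne v$ in $\mathcal Y$, and let $A\subseteq\mathcal Y\setminus\{u,v\}$. Put $\gamma:=I(u;v\mid A)$, computed from $T$. If a polymatroid on $\mathcal Y\times\{1,2\}\times\mathcal Z$ has marginals within distance $\delta$ of $T[G]$ and $T[H]$, then $\delta\ge\gamma/1000$.*

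*Proof.* Call this polymatroid $g$. Let $h$ be the restriction of $g(\cdot\mid A\times\{1,2\}\times\mathcal Z)$ to the subsets of $\{u,v\}\times\{1,2\}\times\mathcal Z$. By Eq. (10), the corresponding operation turns $T[K]$ into

$$C\mapsto\alpha_AK(C_u)+\beta_AK(C_v)+\gamma K(C).\tag{12}$$

We evaluate the quantities of Lemma 3 on the three summands of (12).

For $K=G$, each summand is additive on pairs of points, so the unconditional quantities in (3) vanish. After conditioning on $V$, the first summand is still additive on $U$ and the other two are zero there. The case of conditioning on $U$ is symmetric. So all the quantities (3) vanish.

For $K=H$, the first two quantities in (4) vanish on the first two summands, each of which ignores one of $U,V$. They vanish on the third because $U^B$ and $V^B$ have the same projection. The last three quantities in (4) vanish by Eq. (11). Moreover, $\kappa(B)=\gamma R(B)$.

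For $h$, each of these quantities is a signed sum of four values of one of the two marginals of $g$. It thus differs by at most $4\delta$ from the value just computed. Lemma 3, with $\varepsilon=4\delta$, gives

$$\gamma/4-12\delta\le\kappa(a)+\kappa(b)-\kappa(ab)\le236\delta,$$

whence $\gamma\le992\delta$. □

*Example 1.* Let $\mathcal Y=\{u,v\}$, with the vacuous model $T(u)=T(v)=1$. Then $T[G]=G$, $T[H]=H$ and $\gamma=1$. The first marginal only says that none of its four outcomes has probability above $\frac12$. The two marginals agree that nothing is known about their shared binary variable, and by (K1) they have a coherent joint. Yet every 2-monotone lower probability misses one of them by at least $1/1000$. ♦

In a general join tree, a marginal may share several imprecise variables with different neighbours, and then Lemma 4 cannot be applied to just one of its overlaps. The next proof avoids this by working at a suitable node and using a joint to carry the construction to its neighbour.

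**Theorem 1.** *Let $S_1,\dots,S_r$ satisfy RIP, and assume that every private space has at least four elements. Let $\underline P_i^*$, $i=1,\dots,r$, be pairwise compatible 2-monotone lower probabilities on $\mathcal X_{S_i^*}$. The following are equivalent:*

*(a) Every family of 2-monotone $\underline P_i$ on $\mathcal X_{S_i}$ with marginals $\underline P_i^*$ has a 2-monotone joint.*

*(b) All the overlaps are precise.*

*(c) All the $\underline P_i^*$ are precise.*

*Proof.* Since $S_i^*=\bigcup_{j\ne i}(S_i\cap S_j)$, Lemma 1(a) shows that (b) implies (c). Corollary 1 shows that (c) implies (a).

Assume now that (a) holds and (b) fails. Take a join tree, and call an edge imprecise when the overlap of its endpoints is. Every overlap is a marginal of the overlap of some edge, so the imprecise edges form a non-empty forest. Let $i$ be a leaf of this forest and $\{i,j\}$ its only imprecise edge. Put

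$$\mathcal Y:=\mathcal X_{S_i\cap S_j},\qquad\mathcal W:=\mathcal X_{S_i^*\setminus S_j},$$

and let $T$ be the upper probability of the overlap on $\mathcal Y$. By Lemma 1(b), we can fix $u,v,A$ such that $I(u;v\mid A)>0$ for $T$.

Each variable in $S_i^*\setminus S_j$ belongs to $S_l$ for some neighbour $l\ne j$ of $i$, so its marginal is precise. By Lemma 1(a), the marginal of $\underline P_i^*$ on $\mathcal W$ is precise, and

$$\overline P{}_i^*(C)=\sum_{w\in\mathcal W}T_w(C_w)$$

for some polymatroids $T_w$ on $\mathcal Y$ with sum $T$. For $K\in\{G,H\}$, with $\mathcal L$ equal to $\{1,2\}$ or $\mathcal Z$ respectively, define

$$g_K(C):=\sum_{w\in\mathcal W}T_w[K](C_w),\qquad C\subseteq\mathcal W\times\mathcal Y\times\mathcal L.$$

By Lemma 4, $g_K$ is a polymatroid with marginal $\overline P{}_i^*$ on $\mathcal W\times\mathcal Y$ and marginal $T[K]$ on $\mathcal Y\times\mathcal L$.

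We apply (a) twice. Every private space can be mapped onto $\{1,2\}$ and onto $\mathcal Z$. Taking vacuous extensions along these maps, and images of the resulting joints, we may use either set in place of a private space. At the nodes $l$ for which no marginal is specified, we use the vacuous extension of $\overline P{}_l^*$.

First take $g_G$ at node $i$. By (a), there is a 2-monotone joint. Let $g'$ be the image of its upper probability on $\mathcal X_{S_j^*}\times\{1,2\}$, where the last coordinate comes from the private space of $i$. This polymatroid has marginal $\overline P{}_j^*$ on $\mathcal X_{S_j^*}$ and marginal $T[G]$ on $\mathcal Y\times\{1,2\}$.

Hence $g'$ is an admissible choice at node $j$, with its last coordinate now read as a private variable of $j$. Take $g'$ at $j$ and $g_H$ at $i$. By (a), there is again a 2-monotone joint. The image of its upper probability on $\mathcal Y\times\{1,2\}\times\mathcal Z$ has marginals $T[G]$ and $T[H]$. This contradicts Proposition 2. □

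For two marginals, the failure can be measured. Given a 2-monotone $\nu$ on $\mathcal Y$, let

$$\delta(\nu):=\sup_{\underline P_1,\underline P_2}\ \inf_{\underline P}\ \max_{i=1,2}\big\|\underline P^{(i)}-\underline P_i\big\|.$$

The supremum is over all finite spaces $\mathcal L_1,\mathcal L_2$ and all 2-monotone $\underline P_i$ on $\mathcal Y\times\mathcal L_i$ with marginal $\nu$. The infimum is over all 2-monotone $\underline P$ on $\mathcal Y\times\mathcal L_1\times\mathcal L_2$, and $\underline P^{(i)}$ denotes the marginal on $\mathcal Y\times\mathcal L_i$.

**Theorem 2.** *For every 2-monotone $\nu$ on a space with $m$ elements,*

$$\frac{\eta(\nu)}{250\,m^2}\le\delta(\nu)\le4\eta(\nu).$$

*If $\nu$ is a belief function, then $\eta(\nu)/1000\le\delta(\nu)\le4\eta(\nu)$, whatever the value of $m$. The lower bounds already hold with $|\mathcal L_1|=2$ and $|\mathcal L_2|=4$.*

*Proof.* Any two sets satisfy RIP, so the upper bound follows from Corollary 1. For the lower bounds we may assume that $\eta(\nu)>0$. The first one follows from Lemma 1(b) and Proposition 2.

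Now let $\nu$ be a belief function with mass function $\lambda$ and conjugate $T$. Take an event $E$ at which $\eta(\nu)$ is attained. Let $\sigma:\mathcal Y\to\{u,v\}$ send $E$ to $u$ and its complement to $v$, and let $T_0$ be the image of $T$ under $\sigma$. For $K\in\{G,H\}$, define

$$g_K(C):=\sum_F\lambda(F)\,K\big(\{(\sigma(y),x):(y,x)\in C,\ y\in F\}\big).$$

This is a polymatroid with marginal $T$ on $\mathcal Y$.

The sets $F$ included in $E$ have total mass $T_0(u\mid v)$, and those disjoint from $E$ have total mass $T_0(v\mid u)$. The remaining ones have total mass $\eta(\nu)$, which is $I(u;v)$ computed from $T_0$. By Eq. (10), applying $\sigma$ to the first coordinate therefore maps $g_K$ to $T_0[K]$.

Taking images does not increase distances. So Proposition 2, applied to $T_0$ with $A=\emptyset$, shows that every polymatroid on $\mathcal Y\times\{1,2\}\times\mathcal Z$ misses $g_G$ or $g_H$ by at least $\eta(\nu)/1000$. □

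## 5 Conclusions

For belief functions and for coherent models, RIP reduces the marginal problem to a comparison of the overlaps. For the intermediate class of 2-monotone lower probabilities, the models of the shared variables guarantee a joint only when they are precise, provided each private space has at least four elements. When they are imprecise, a 2-monotone joint can still be obtained at a cost of at most four times their imprecision.

Some questions remain open. We do not know whether the factor $m^2$ in Theorem 2 can be removed for overlaps that are not belief functions, and we have not optimised the constants. Proposition 1 holds for arbitrary sets of variables, but our proof that precision is necessary uses a join tree. Finally, we have not treated infinite spaces, where Lemma 1(b) is no longer available.
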